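\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\erfinv}{\operatorname{erfinv}}
\newcommand{\conv}{\rightsquigarrow}

\begin{document}

\title{Upper-bounding $\ell_1$ sectional thresholds by counting tight constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

We consider $\ell_1$-minimization for under-determined Gaussian linear systems with sparse solutions. Its \emph{sectional} threshold is the sparsity up to which every vector on a prescribed support is recovered. Stojnic bounded this threshold from above by combining an estimate for the Hopfield model with the exact value of the \emph{weak} threshold, which is the hard ingredient. We give a short, self-contained proof of the same bound, with exponentially small error probability, that does not use the weak threshold theorem. It rests on two exact distributional identities for the optimal vertex of a Gaussian linear program, both consequences of symmetry. The bound then follows from the law of large numbers and one application of Slepian's lemma. We need no Gaussian min--max theorem, no polytope angles and no conic integral geometry. Both halves of the weak threshold theorem come out as a by-product.

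\vspace*{0.2in}\noindent{\bf Index Terms: Linear systems of equations; $\ell_1$-optimization; sectional thresholds; random linear programs.}

\section{Introduction}

Let $A$ be an $m\times n$ matrix with $m<n$, and suppose that we observe $y=Ax$, where $x$ has at most $k$ nonzero entries. The standard way to look for $x$ is to solve
\begin{equation}
\min_{x'}\ \|x'\|_1\quad\mbox{subject to}\quad Ax'=y. \label{eq:l1}
\end{equation}
We work in the linear regime $m/n\to\alpha$, $k/n\to\beta$, and take $A$ to be \emph{Gaussian}. Throughout, this word means that the entries are i.i.d.\ standard normal. An event holds \emph{with overwhelming probability} if its complement has probability at most $e^{-cn}$ for some $c>0$ and all large $n$.

For a given $\alpha$, the \emph{weak} threshold is the largest $\beta$ up to which (\ref{eq:l1}) recovers, with overwhelming probability, the vectors with a prescribed support and prescribed signs. The \emph{sectional} threshold $\beta_{sec}$ is defined in the same way, except that all sign patterns on the support must be recovered at once.

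The weak threshold is known exactly. Donoho \cite{Don} found it through the asymptotics of internal and external angles of the cross-polytope. Stojnic \cite{StoVar,StoWeak} derived it from Gordon's min--max comparison \cite{Gor} and convex duality. Later proofs use the conic kinematic formula and the concentration of intrinsic volumes \cite{ALMT}, or the analysis of iterative algorithms \cite{BLM,Chen}.

For the sectional threshold, lower bounds were given in \cite{Don,StoVar,StoLift}. Our subject is the upper bound of Stojnic \cite{StoSec}, restated below as Theorem \ref{thm:main}. His argument selects an unfavorable sign pattern by means of a Hopfield ground state estimate \cite{StoHop}. It then imitates that pattern by a fixed one in an auxiliary system of larger dimensions, to which the weak threshold theorem is applied. A second route, through the min--max comparison, is sketched in \cite{StoSec} as well.

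We keep Stojnic's choice of signs and his short proof of the Hopfield estimate. What we replace is the weak threshold theorem and the machinery behind it. In its place we use the fact that a generic linear program in $D$ variables has exactly $D$ tight constraints at its optimum. Campi and Garatti \cite{CG} showed, by a moment argument, that such a count determines the law of the probability of violating a fresh constraint. For Gaussian constraints their argument gives the joint law of all the normalized constraint values. A classical property of Wishart matrices \cite{Mui} gives the law of their sum of squares when the objective is included. The objective is then found by subtraction.

We have not seen this combination before. The closest work we know is Fleury's description of a typical facet of the symmetric Gaussian polytope \cite{Fle}, which Kur and Pathak \cite{KP} use in place of Gaussian comparison in a regime where $n/m\to\infty$. Limiting values of Gaussian linear programs are computed by comparison methods in \cite{StoLP}.

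Section \ref{sec:main} contains the whole proof, first its deterministic and then its probabilistic part. Section \ref{sec:disc} adds a few comments.

\section{Upper-bounding $\beta_{sec}$}\label{sec:main}

By symmetry, the prescribed support may be taken to be the last $k$ coordinates. We say that (\ref{eq:l1}) \emph{fails sectionally} if some $x$ supported there is not a minimizer for $y=Ax$. This property depends only on $\ker A$. Put
\[
N=n-k,\qquad d=n-m .
\]

\subsection{Deterministic part}

Suppose that
\begin{equation}
\ker A=\{(Cu,Bu):u\in\R^d\},\qquad C\in\R^{N\times d},\quad B\in\R^{k\times d}. \label{eq:ker}
\end{equation}
Consider the convex set $Z=\{C^Tz:\|z\|_\infty\le1\}$, and let $R(e)=\max\{s:se\in Z\}$ be its radius in the direction of a unit vector $e$. The following is a dual form of the usual null-space condition.

\begin{theorem}[Failure criterion]\label{thm:det}
Let $b\in\{-1,1\}^k$ and $v=B^Tb\neq0$. If $\|v\|_2>R(v/\|v\|_2)$, then (\ref{eq:l1}) fails sectionally.
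\end{theorem}

\begin{proof}
Since $v\notin Z$, some $u$ satisfies $v^Tu>\max_{w\in Z}w^Tu=\|Cu\|_1$. Hence
\begin{equation}
\|Bu\|_1\ge b^TBu>\|Cu\|_1 . \label{eq:sep}
\end{equation}
The vectors $x=(0,Bu)$ and $x'=(-Cu,0)$ satisfy $Ax'=Ax$ and $\|x'\|_1<\|x\|_1$.
\end{proof}

\subsection{Probabilistic part}

The kernel and the range of a Gaussian matrix have rotation invariant laws, so each is uniformly distributed among the subspaces of its dimension. We may therefore assume that (\ref{eq:ker}) holds with independent Gaussian $B$ and $C$. We will compute $R$, which depends only on $C$, and then choose $b$ by looking only at $B$.

\subsubsection*{A Gaussian linear program}

Let $g,g_1,g_2,\dots$ be independent standard normals, and put $p(t)=P(|g|\le t)$. Let $1\le D\le N$, and let $M$ be an $(N+1)\times D$ Gaussian matrix with rows $a_0^T,\dots,a_N^T$. Consider
\begin{equation}
H=\max_{\nu\in\R^D}\ a_0^T\nu\quad\mbox{subject to}\quad |a_i^T\nu|\le1,\quad 1\le i\le N. \label{eq:lp}
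\end{equation}

\begin{theorem}[Law of the optimal vertex]\label{thm:lp}
Almost surely (\ref{eq:lp}) has a unique solution $\nu$, at which exactly $D$ constraints are tight. Put $h=(h_0,\dots,h_N)=M\nu/\|\nu\|_2$, and let $T$ be the $D$-th largest of $|g_1|,\dots,|g_N|$. Then:
\begin{enumerate}
\item[(i)] $(|h_i|)_{1\le i\le N}$ has the same law as $(\min(|g_i|,T))_{1\le i\le N}$;
\item[(ii)] $\|h\|_2^2$ has the $\chi^2$ law with $N+2-D$ degrees of freedom.
\end{enumerate}
\end{theorem}

\begin{proof}
Almost surely any $D$ rows of $M$ are linearly independent, so the feasible set is a bounded polytope. Almost surely no point makes more than $D$ constraints tight, because the $2^D$ points at which $D$ given constraints are tight are independent of the other rows.

For a $D$-element set $I\subseteq\{1,\dots,N\}$, write $a_0=\sum_{i\in I}\lambda_ia_i$. No $\lambda_i$ vanishes, so the program with only the constraints in $I$ has a unique solution $\nu_I$, given by $a_i^T\nu_I=\operatorname{sign}\lambda_i$ for $i\in I$. Call $I$ \emph{good} if $\nu_I$ also satisfies the other constraints. In that case $\nu_I$ is the unique solution of (\ref{eq:lp}), and $I$ is its set of tight constraints. Conversely, the set of tight constraints at an optimal vertex is good, since deleting slack constraints preserves optimality. Thus exactly one $I$ is good.

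(i) Let $\mu$ be the law of $S_I=1/\|\nu_I\|_2$. It depends on $D$, but not on $I$ or $N$. Given $a_0$ and $(a_i)_{i\in I}$, the numbers $a_j^T\nu_I/\|\nu_I\|_2$, for $j\in\{1,\dots,N\}\setminus I$, are independent standard normals. The set $I$ is good exactly when they all lie in $[-S_I,S_I]$. In that case they equal the $h_j$, while $|h_i|=S_I$ for $i\in I$. So for every bounded measurable $f$,
\begin{equation}
\E f(|h_1|,\dots,|h_N|)=\sum_{|I|=D}\int\E\Big[f(g^{I,s})\prod_{j\notin I}{\bf 1}_{\{|g_j|\le s\}}\Big]\,\mu(ds), \label{eq:split}
\end{equation}
where $g^{I,s}\in\R^N$ has entries $s$ on $I$ and $|g_j|$ off $I$.

The vector $(\min(|g_i|,T))_i$ obeys the same formula, with $\mu$ replaced by the law $\mu'$ of $\min(|g_1|,\dots,|g_D|)$. To see this, split according to the set $I$ of positions of the $D$ largest $|g_i|$. Taking $f=1$ in both formulas gives
\[
\int p(s)^{N-D}\,\mu(ds)=\binom ND^{-1}=\int p(s)^{N-D}\,\mu'(ds).
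\]
This holds for every $N\ge D$, with the same $\mu$ and $\mu'$. A law on $[0,1]$ is determined by its moments, and $p$ is strictly increasing. Hence $\mu=\mu'$, which proves (i).

(ii) Write $M=QW^{1/2}$, where $W=M^TM$ and $Q$ has orthonormal columns. The factors are independent: multiplying $M$ on the left by an independent uniform orthogonal matrix preserves its law, keeps $W$, and makes $Q$ uniform given $W$.

The vector $M\nu$ is the unique maximizer of $z_0$ among the vectors $(z_0,\dots,z_N)$ in the range of $Q$ with $|z_1|,\dots,|z_N|\le1$. So $M\nu=Qq$, where $q$ is a function of $Q$ alone. Then $\nu=W^{-1/2}q$ and
\[
\|h\|_2^2=\frac{\|q\|_2^2}{q^TW^{-1}q}.
\]
The law of $W$ is invariant under orthogonal conjugation. Given $Q$, this ratio is therefore distributed as $1/(W^{-1})_{11}$. That is the squared distance from the first column of $M$ to the span of the other $D-1$ columns, which is $\chi^2$ with $(N+1)-(D-1)$ degrees of freedom.
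\end{proof}

Since $h_0=H/\|\nu\|_2$ and $\max_{i\ge1}|h_i|=1/\|\nu\|_2$, we have
\begin{equation}
H^2=\frac{\|h\|_2^2-\sum_{i=1}^Nh_i^2}{\max_{1\le i\le N}h_i^2}. \label{eq:H}
\end{equation}
Theorem \ref{thm:lp} gives the law of each of the three quantities on the right. Their joint law will not be needed.

\subsubsection*{The radius of $Z$}

Write $X_n\conv a$ if, for each $\epsilon>0$, $|X_n-a|\le\epsilon$ with overwhelming probability. Such limits pass through continuous functions of finitely many sequences, however these depend on each other. By Chernoff's bound, the law of large numbers holds in this sense for bounded i.i.d.\ variables and for the $g_i^2$.

Let $\varphi$ be the standard normal density. For $t>0$, direct integration gives
\begin{equation}
\psi(t):=\E(|g|-t)_+=2\varphi(t)-t(1-p(t)),\qquad \E\min(g^2,t^2)=p(t)-t\psi(t). \label{eq:psi}
\end{equation}
For $0<\beta<\alpha<1$, define $t=t(\alpha)$ and $r(\alpha)$ by
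\begin{equation}
p(t)=\frac{1-\alpha}{1-\beta},\qquad r(\alpha)=(1-\beta)\sqrt{\frac{p(t)\psi(t)}{t}}. \label{eq:r}
\end{equation}
Thus $t=\sqrt2\,\erfinv\frac{1-\alpha}{1-\beta}$, where $\erfinv$ is the inverse error function.

\begin{theorem}[Radius in an independent direction]\label{thm:rad}
Let $0<\beta<\alpha<1$. If the unit vector $e$ is independent of $C$, then $R(e)/n\conv r(\alpha)$.
\end{theorem}

\begin{proof}
By rotation invariance of $C$, the law of $R(e)$ is the same for all such $e$. Take $e=c/\|c\|_2$, where $c\in\R^d$ is Gaussian and independent of $C$. Then
\[
R(e)=\|c\|_2\,\max\{z_0:\ z_0c-C^Tz=0,\ \|z\|_\infty\le1\}.
\]
The equation says that $(z_0,z)$ lies in the kernel of a $d\times(N+1)$ Gaussian matrix. This kernel has the same law as the range of $M$ with $D=N+1-d$. So the maximum has the same law as $H$.

We have $d/N\to p(t)$ and $D/N\to1-p(t)$. Counting the $|g_i|$ that exceed $t\pm\epsilon$ shows that $T\conv t$. Also $|\min(g_i^2,T^2)-\min(g_i^2,t^2)|\le|T^2-t^2|$. Theorem \ref{thm:lp} and (\ref{eq:psi}) now give
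\[
\max_{1\le i\le N}h_i^2\conv t^2,\qquad \frac1N\sum_{i=1}^Nh_i^2\conv p(t)-t\psi(t),\qquad \frac1N\|h\|_2^2\conv p(t).
\]
By (\ref{eq:H}), $H^2/N\conv\psi(t)/t$. The claim follows because $H\ge0$, $\|c\|_2^2/N\conv p(t)$ and $N/n\to1-\beta$.
\end{proof}

\subsubsection*{The choice of signs}

Let $G_j$ denote a $j\times j$ Gaussian matrix. The constant in Stojnic's bound is the Sherrington--Kirkpatrick ground state energy\footnote{This is the normalization of \cite[eq.~(45)]{StoHop}. It is also the one meant in \cite{StoSec}, where the factor $1/\sqrt j$ on the spins is left out of the display. The limit exists by \cite{GT}. We do not use its numerical value, and our proof would work equally with a $\liminf$.}
\begin{equation}
\xi_{SK}=\lim_{j\to\infty}\frac1{\sqrt{2j}}\,\E\max_{s\in\{\pm1/\sqrt j\}^j}s^TG_js\approx0.763 . \label{eq:sk}
\end{equation}
We use three textbook facts; see \cite{LT} for the first two and \cite{AGZ} for the third.
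\begin{itemize}
\item \emph{Slepian's lemma.} Let $X,Y$ be continuous centered Gaussian processes on a compact set, with $\E X_a^2=\E Y_a^2$ and $\E X_aX_{a'}\le\E Y_aY_{a'}$ for all $a,a'$. Then $\E\max X\ge\E\max Y$.
\item \emph{Gaussian concentration.} A $1$-Lipschitz function $F$ of a Gaussian vector satisfies $P(F\le\E F-\lambda)\le e^{-\lambda^2/2}$ for $\lambda>0$.
\item \emph{The semicircle law.} The empirical spectral distribution of $(G_j+G_j^T)/\sqrt{8j}$ converges in probability to the semicircle law on $[-1,1]$. Since $\max_{\|u\|_2=1}u^TG_ju$ is the top eigenvalue of $(G_j+G_j^T)/2$, and is never below $(G_j)_{11}$, its mean is at least $(1-o(1))\sqrt{2j}$.
\end{itemize}
The next estimate and the comparison that proves it are due to Stojnic \cite{StoHop}.

\begin{theorem}[Hopfield lower bound]\label{thm:hop}
Let $0<\alpha,\beta<1$ and put $\ell(\alpha)=\sqrt{\beta(1-\alpha)}+\beta\xi_{SK}$. For every $\epsilon>0$, with overwhelming probability,
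\[
\max_{b\in\{-1,1\}^k}\|B^Tb\|_2\ge(\ell(\alpha)-\epsilon)n .
\]
\end{theorem}

\begin{proof}
For $s\in\{\pm1/\sqrt k\}^k$ and unit vectors $u\in\R^d$, put
\[
X_{s,u}=s^TBu,\qquad Y_{s,u}=\frac{s^TG_ks+u^TG'_du}{\sqrt2},
\]
where $G_k$ and $G'_d$ are independent Gaussian matrices. Both processes have variance $1$. With $\sigma=s^Ts'$ and $\rho=u^Tu'$, their covariances are $\sigma\rho$ and $(\sigma^2+\rho^2)/2\ge\sigma\rho$. Hence
\[
\E\max X\ge\E\max Y\ge\xi_{SK}\sqrt k+\sqrt d-o(\sqrt n).
\]
Now $\max X=\max_b\|B^Tb\|_2/\sqrt k$ is a $1$-Lipschitz function of $B$. Concentration, with $\lambda$ a small multiple of $\sqrt n$, gives the claim.
\end{proof}

\subsubsection*{The bound}

It remains to compare $\ell$ with $r$. This gives the main theorem of \cite{StoSec}.

\begin{theorem}[Sectional threshold -- upper bound]\label{thm:main}
Let $A$ be an $m\times n$ Gaussian matrix and fix a set of $k$ coordinates, where $m/n\to\alpha$ and $k/n\to\beta\in(0,1)$. Let $\alpha_{sec}\in(\beta,1)$ satisfy
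\begin{equation}
(1-\beta)\,\frac{\sqrt{\frac2\pi}\,e^{-\left(\erfinv\frac{1-\alpha_{sec}}{1-\beta}\right)^2}}
{\alpha_{sec}-\beta+\beta\left(1+\xi_{SK}\sqrt{\frac{\beta}{1-\alpha_{sec}}}\right)^2}
-\sqrt2\,\erfinv\frac{1-\alpha_{sec}}{1-\beta}=0. \label{eq:main}
\end{equation}
(The left side is defined only on this interval.) If $\alpha<\alpha_{sec}$, then with overwhelming probability there is an $x$ supported on the fixed set that is not a solution of (\ref{eq:l1}) with $y=Ax$.
\end{theorem}

\begin{proof}
Let $t=t(\alpha_{sec})$. In (\ref{eq:main}) the numerator is $2\varphi(t)$, the last term is $t$, and the denominator is $(1-\beta)(1-p(t))+\ell(\alpha_{sec})^2/(1-\alpha_{sec})$. By (\ref{eq:psi}), the equation reads
\[
\frac{\ell(\alpha_{sec})^2}{1-\alpha_{sec}}=(1-\beta)\frac{\psi(t)}t,
\qquad\mbox{that is,}\qquad \ell(\alpha_{sec})=r(\alpha_{sec}).
\]
As $\alpha$ decreases, $\ell(\alpha)$ and $t(\alpha)$ strictly increase. Both $\psi(t)$ and $p(t)/t$ are decreasing in $t$, the latter because $p$ is concave and $p(0)=0$. So $r(\alpha)$ decreases, and
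\[
\ell(\alpha)>r(\alpha)\qquad\mbox{for }\beta<\alpha<\alpha_{sec}.
\]

For such an $\alpha$, let $b$ be the lexicographically first maximizer of $\|B^Tb\|_2$, and let $v=B^Tb$. Then $v$ is almost surely nonzero and is independent of $C$. By Theorems \ref{thm:rad} and \ref{thm:hop}, with overwhelming probability,
\[
\|v\|_2>\frac{\ell(\alpha)+r(\alpha)}2\,n>R(v/\|v\|_2).
\]
Theorem \ref{thm:det} shows that (\ref{eq:l1}) fails sectionally.

If $\alpha\le\beta$, append Gaussian rows to $A$ so that the limiting ratio lies in $(\beta,\alpha_{sec})$. This only shrinks the kernel, so failure for the larger matrix implies failure for $A$.
\end{proof}

\noindent\textbf{Remark.} Theorem \ref{thm:rad} also yields the weak threshold. Let $\beta<\alpha<1$, fix $b$ in advance, and let $x$ have the signs $b$ on the support. Then $v=B^Tb$ satisfies $\|v\|_2/n\conv\sqrt{\beta(1-\alpha)}$. The following statements hold with overwhelming probability.
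\begin{itemize}
\item If $\sqrt{\beta(1-\alpha)}>r(\alpha)$, some $u$ satisfies (\ref{eq:sep}). For small $\delta>0$, the vector $x-\delta(Cu,Bu)$ then has smaller $\ell_1$ norm than $x$.
\item If $\sqrt{\beta(1-\alpha)}<r(\alpha)$, then $v=C^Tz$ with $\|z\|_\infty<1$. As $C$ is injective, every $u\ne0$ satisfies $\|x+(Cu,Bu)\|_1-\|x\|_1\ge\|Cu\|_1+z^TCu>0$. So $x$ is recovered.
\end{itemize}
The weak threshold is therefore given by (\ref{eq:main}) with $\xi_{SK}$ replaced by $0$, in agreement with \cite{Don,StoVar,StoWeak}.

\section{Discussion}\label{sec:disc}

Equation (\ref{eq:main}) says that two lengths agree: the length $\ell$ guaranteed by a good choice of signs, and the radius $r$ of $Z$. The proof also explains the inverse error function. In the comparison and statistical dimension approaches, $t$ is the optimizer of an auxiliary problem. Here it is the limit of an order statistic, fixed by the fact that $D=m-k+1$ of the $N=n-k$ constraints are tight, and nothing has to be optimized.

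The bound itself is exactly that of \cite{StoSec}, so we refer to the numerical experiments there for its distance from the observed transition. Theorem \ref{thm:rad} is sharp, and the argument can lose in only two places. One is the Slepian comparison. The other is that $b$ is chosen without looking at $C$. An improvement along these lines would have to address one of the two.

\end{document}
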